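\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\F}{\mathsf F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cL}{\mathcal L}
\newcommand{\e}{\mathsf e}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Acc}{Acc}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\Large A Sharp Capacity Law for Linear Associative Memory with Chain of Thought:\\ One Bit per Weight per Doubling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many more facts can a $d\times d$ linear memory recall if it may think before it answers? With Gaussian embeddings and a single top-1 read, $n$ associations are known to require $(2+o(1))n\log n$ weights. We let the same memory generate $T$ tokens autoregressively, with an independent Gaussian key for each context, and take the last token as its answer. For $\log\log n\ll\log T\le\sqrt n$, we prove that the critical value of $d^2\log T/(n\log n)$ is $1$. Above it, with high probability, every one of the $n^n$ answer tables can be stored. Below it, the largest fraction of a random table that can be recalled converges to the ratio itself, and no other way of reading the generated text does better. To leading order, each doubling of $T$ therefore adds one bit per weight. In particular, $T=n^\tau$ gives capacity $n\sim\tau d^2$, with no logarithmic loss.

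For polynomial $T$, we reach the same threshold with a polynomial-time online algorithm, the answer being extracted from the text by a fixed parsing rule. The converse rests on a function-counting theorem for winner-take-all decoding, in which the vocabulary size enters only through its logarithm.
\end{abstract}

\tableofcontents

\section{Introduction}

A linear associative memory holds key--target pairs in one matrix \cite{kohonen}. It has become a standard model of factual recall in language models \cite{cabannes,nichani}. The model consists of a vocabulary $u_1,\dots,u_n\in\R^d$ and a matrix $W\in\R^{d\times d}$, and it responds to a key $v\in\R^d$ with the token
\[
f_W(v)=\argmax_{j\in[n]}\,u_j^\top Wv .
\]
Barnfield, Kim, Nichani, Lee, and Lu \cite{barnfield} determined its capacity under Gaussian embeddings. Some matrix maps $n$ keys to their $n$ targets when $d^2\ge(2+\epsilon)n\log n$, and none does when $d^2\le(2-\epsilon)n\log n$. A real weight thus holds only $1/(2\log2)\approx0.72$ bits of retrievable information, and exact recall fails at every load $n\asymp d^2$. They go on to study what ranking information survives at that load, on the grounds that a memory access may be just one step in a longer computation.

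In a language model, the longer computation can be a chain of thought, in which the same weights are read many times. Such chains improve recall even of single facts that call for no reasoning \cite{calderon,gekhman}. This suggests the following question.

\begin{center}
\emph{Can repeated reads of one linear memory remove the logarithmic factor,\\ and at what rate can reads be exchanged for weights?}
\end{center}

We keep the memory, the decoder, and the Gaussian embeddings of \cite{barnfield}, and feed each output back into the context. A context is a prompt $i\in[n]$ followed by a finite string $x$ of tokens. As in the one-shot model, distinct inputs have independent keys:
\begin{equation}\label{eq:model}
u_j,\ v_{i,x}\overset{\mathrm{i.i.d.}}{\sim}\mathcal N(0,I_d).
\end{equation}
The keys represent a frozen feature map that knows nothing about the facts, and only $W$ is trained. On prompt $i$ the memory generates the \emph{transcript} $z^i(W)=(z_1,\dots,z_T)$ given by
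\begin{equation}\label{eq:chain}
z_{t+1}=f_W\bigl(v_{i,(z_1,\dots,z_t)}\bigr),\qquad 0\le t<T .
\end{equation}
It \emph{stores} a table $y\in[n]^n$ if $z^i_T(W)=y_i$ for every $i$. The first $T-1$ tokens are unconstrained, and a tie at any step counts as an error on that prompt. Taking $T=1$ and $y_i=i$ gives the problem of \cite{barnfield}.

For $T$ larger than any power of $\log n$, and up to $e^{\sqrt n}$, we show that
\begin{equation}\label{eq:law}
\begin{aligned}
d^2\log T=(1+\epsilon)\,n\log n&\quad\Longrightarrow\quad\text{every table can be stored},\\
d^2\log T=(1-\epsilon)\,n\log n&\quad\Longrightarrow\quad\text{a random table cannot be stored},
\end{aligned}
\end{equation}
both with high probability.

\subsection{Summary of main results}

\paragraph{Sharp capacity with chain of thought.}
Theorem~\ref{thm:main} proves \eqref{eq:law}. At the threshold each weight holds $\log_2T$ bits. With $T=n^\tau$, exact top-1 recall is possible up to the load $n/d^2=\tau$. Below the threshold, the optimal fraction of recalled facts is asymptotic to $d^2\log T/(n\log n)$, so accuracy is linear in the logarithm of the test-time computation. The upper bound holds for every rule that extracts answers from transcripts, even one that sees all the embeddings.

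\paragraph{A function-counting theorem.}
Theorem~\ref{thm:count} shows that the maps $f_W$ label $N\ge d^2$ Gaussian keys in at most $(N(\log n)^C/d^2)^{d^2}$ ways on average. This is an $n$-class counterpart of Cover's count for the perceptron \cite{cover}. Hyperplane counting is weaker by a factor $n^{\Theta(d^2)}$. That loss would change the threshold constant for polynomial $T$, and its order of magnitude for $T=n^{o(1)}$.

\paragraph{Online learning at the threshold.}
The last token is a chaotic function of $W$, and our existence proof uses exponentially many candidate matrices. Nevertheless, Theorem~\ref{thm:alg} reaches the threshold in polynomial time when $T$ is polynomial and the answer is read by a fixed parser. The algorithm receives the facts one at a time and never alters a trace it has already stored.

\subsection{Related work}

\paragraph{One-shot capacity.}
The closest work is \cite{barnfield}. Giorlandino, Goldt, and Maillard \cite{giorlandino} independently predicted the constant $2$ and treat rank constraints in a decoupled model. Lee, Iman, and Ahn \cite{lee} find the optimal recall fraction beyond the threshold. Zucchet, Lee, and Linderman \cite{zucchet} bound top-$k$ capacity by sign-pattern counting. All of these results concern a single read of the memory.

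\paragraph{Capacity of autoregressive predictors.}
It is known that iteration can raise worst-case capacity. Koiran and Sontag \cite{koiran} showed that the VC dimension of recurrent threshold networks can grow logarithmically with the input length. Joshi et al.\ \cite{joshi} and Hanneke, Mehalel, and Moran \cite{hanneke} study how the sample complexity of iterated next-token predictors depends on $T$. Doron-Arad, Mehalel, and Mossel construct classes whose VC dimension gains a factor $\log T$ \cite{doron1}. They also prove that an autoregressive threshold function with $d$ weights has VC dimension $\Theta(d^2)$ once $T\ge d^2$ \cite{doron2}. These are order-of-magnitude statements about specially chosen inputs. Ours concerns random embeddings, identifies the constant, and comes with an efficient algorithm. In the other direction, Yu, Gao, and Zhang \cite{yu} show that chain of thought does not improve the worst-case order of memorization at fixed precision. There is no conflict, since the gain in \eqref{eq:law} requires about $\log_2T$ bits of precision per weight.

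\paragraph{Techniques.}
Setting aside a small block of coordinates follows \cite{barnfield}. Here the block supplies a dither, as in one-bit compressed sensing \cite{dirksen}. The counting proof uses the minimum-norm compression scheme of Daniely and Shalev-Shwartz \cite{daniely}, and a comparison with a random subset in the manner of Clarkson and Shor \cite{clarkson}. The algorithm measures information by the volume of a version space, as in \cite{haussler}, and stops at a variable depth, as in Tunstall coding \cite{tunstall}.

\subsection*{Notation}

We write $L=\log n$ and $U=[u_1\cdots u_n]$. The standard Gaussian measure is $\gamma$, and $\varphi$ and $\bar\Phi$ are the standard normal density and upper tail. For a string $x$, we write $x_{\le t}$ for its prefix of length $t$. Constants $c,C>0$ may change from line to line and may depend on the fixed parameters of a statement. All inequalities are asserted for large $n$. A quantity is \emph{negligible} if it is at most $e^{-cL^2}$, a property that survives multiplication by any polynomial in $n$.

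\section{Autoregressive retrieval: the sharp threshold}

Throughout, $n\to\infty$ and
\begin{equation}\label{eq:regime}
\frac{\log T}{\log\log n}\to\infty,\qquad \log T\le\sqrt n,\qquad \frac{d^2\log T}{n\log n}\to\theta\in(0,\infty).
\end{equation}
These conditions imply $n^{1/4}\le d\le n^{2/3}$. Define the optimal accuracy on a table $y$ by
\[
\Acc(y)=\max_{W\in\R^{d\times d}}\frac1n\,\#\{i:z^i_T(W)=y_i\}.
\]
A \emph{readout} is any rule that computes $n$ answers from the $n$ transcripts and the embeddings, without access to $W$ or $y$.

\begin{theorem}[Sharp threshold with chain of thought]\label{thm:main}
Assume \eqref{eq:model} and \eqref{eq:regime}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\theta>1$, then with probability tending to one, every table $y\in[n]^n$ is stored by some $W$.
\item If $\theta<1$ and $y$ is an independent uniform permutation, then $\Acc(y)\to\theta$ in probability. The upper bound remains valid when the last token is replaced by any readout.
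\end{enumerate}
\end{theorem}

Since the prompts are exchangeable, $\Acc(y)$ in (ii) has the same law as for the table $y_i=i$. Section~\ref{sec:dither} explains the factor $\log T$ and introduces the memories we use. Sections~\ref{sec:ach} and~\ref{sec:imp} prove the two directions.

\subsection{Dithered memories and the factor $\log T$}\label{sec:dither}

We begin with a heuristic. Two memories at relative distance $\epsilon$ disagree on a random key with probability about $\epsilon$. After one disagreement they see independent keys, so their final answers are independent. A chain of length $T$ therefore resolves distances of about $1/T$, and it turns the weight space into a random codebook with about $T^{d^2}$ words. Such a codebook should contain all $n^n$ tables when $d^2\log T>n\log n$.

To make this precise, let $d_0=\lceil n^{1/8}\rceil$ and $d_1=d-d_0$. Let $a_j\in\R^{d_0}$ consist of the first $d_0$ coordinates of $u_j$ divided by $\sqrt{d_0}$. We need three properties of the vocabulary.

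\begin{lemma}[Regular vocabulary]\label{lem:vocab}
Let $n^{1/4}\le d\le n^{2/3}$, $r=\lfloor d/L\rfloor$, and $m=10^4d$. With probability tending to one:
\begin{enumerate}[label=\textup{(V\arabic*)}]
\item $\|U\|_\op\le2\sqrt n$, and for all $j,l$ we have $\|u_j\|^2\le2d$ and $|a_j^\top a_l-\one\{j=l\}|\le n^{-1/20}$.
\item $n^{-2}\sum_{j,l}|(u_j-u_l)^\top h|\ge\|h\|/2$ for every $h\in\R^d$.
\item For every orthogonal projection $P$ of rank $r$, there is a set $J$ of $m$ tokens such that $(u_j-u_l)^\top Pu_j\ge r/2$ for all distinct $j,l\notin J$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:vocab}.
\end{proof}

From now on $U$ is fixed and satisfies (V1)--(V3), and probabilities are conditional on $U$. Split each key as $v=(v^0,v^1)\in\R^{d_0}\times\R^{d_1}$. For $\Delta\in\R^{d\times d_1}$, define $W_\Delta v=d_0^{-1/2}(v^0,0)+\Delta v^1$ and $f_\Delta=f_{W_\Delta}$. The scores are
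\[
u_j^\top W_\Delta v=a_j^\top v^0+u_j^\top\Delta v^1 .
\]
The first term is a dither, which usually determines the winner. The second carries the $p=dd_1=(1-o(1))d^2$ trained weights and settles close contests. With $A=L^{24}$, we restrict $\Delta$ to the convex body
\[
B_0=\Bigl\{\Delta:\ \|\Delta\|_\F\le A^{-2},\ \max_j\|\Delta^\top u_j\|\le L^{-2}\Bigr\}.
\]
A uniform point of the ball $\{\|\Delta\|_\F\le A^{-2}\}$ has operator norm at most $CA^{-2}/\sqrt d$ with high probability. By (V1), $B_0$ therefore has at least half the volume of that ball.

Call $v$ \emph{quiet} for $\Delta$ if $\|U^\top\Delta v^1\|_\infty\le1/L$. For each $\Delta\in B_0$, this fails with probability at most $2ne^{-L^2/2}$, which is negligible. Define the disjoint sets
\[
G_j=\{v^0:\ a_j^\top v^0>a_l^\top v^0+2/L\ \text{ for all }l\ne j\}.
\]
If $v^0\in G_j$ and $v$ is quiet for $\Delta$, then $f_\Delta(v)=j$. Finally, put
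\[
\gap_j(\Delta,v)=\max_l\,(u_l-u_j)^\top W_\Delta v,\qquad Z_g(\Delta,v)=\sum_{j=1}^n e^{-\gap_j(\Delta,v)/g}.
\]

\begin{lemma}[Dithered decoding]\label{lem:dither}
For $v\sim\mathcal N(0,I_d)$, all $\Delta,\Delta'\in B_0$, and all $j\in[n]$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\gamma(G_j)\ge c/n$ and $\P(f_\Delta(v)=j)\le L^3/n$;
\item $\P(f_\Delta(v)\ne f_{\Delta'}(v))\ge c\|\Delta-\Delta'\|_\F$;
\item $\E\gap_{f_\Delta(v)}(\Delta',v)\le L^5\|\Delta-\Delta'\|_\F^2+e^{-cL^2}$;
\item $\E Z_g(\Delta,v)\le1+L^5g+e^{-cL^2}$ for $0<g\le L^{-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:dither}.
\end{proof}

As long as two transcripts agree, they read the same fresh key at the next step. Part (b) therefore gives, on any prompt,
\begin{equation}\label{eq:split}
\P(\Delta\text{ and }\Delta'\text{ generate the same first }t\text{ tokens})\le e^{-ct\|\Delta-\Delta'\|_\F}.
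\end{equation}

\subsection{Achievability by packing}\label{sec:ach}

\begin{proposition}[All tables can be stored]\label{prop:ach}
Assume \eqref{eq:regime}. Fix $0<\theta'<\theta$ with $\theta'\le1$, and let $n'=\lfloor\theta'n\rfloor$. With probability tending to one, for every $y\in[n]^{n'}$ there is $\Delta\in B_0$ such that $z^i_T(W_\Delta)=y_i$ for all $i\le n'$.
\end{proposition}

This gives Theorem~\ref{thm:main}(i) and the lower bound in (ii).

\begin{proof}
Let $\mathcal F$ be a maximal subset of $B_0$ whose points are at Frobenius distance at least $L^2/T$ from one another. Comparing volumes,
\[
|\mathcal F|\ge\tfrac12\bigl(T/(AL)^2\bigr)^p=\exp\bigl((\theta+o(1))nL\bigr).
\]
Reveal all keys $v_{i,x}$ with $|x|<T-1$, and the blocks $v^1_{i,x}$ with $|x|=T-1$. This determines the string $x^i(\Delta)$ of the first $T-1$ tokens, for each $i\le n'$ and $\Delta\in\mathcal F$. Let $\mathcal F'$ be the set of $\Delta\in\mathcal F$ for which all the final keys $v_{i,x^i(\Delta)}$ are quiet. By Markov's inequality, $|\mathcal F'|\ge|\mathcal F|/2$ with high probability.

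For $\Delta\ne\Delta'$ in $\mathcal F$, let $\omega(\Delta,\Delta')$ be the number of $i\le n'$ with $x^i(\Delta)=x^i(\Delta')$. By \eqref{eq:split}, it is binomial with success probability at most $q=e^{-cL^2}$. Hence
\[
\E\bigl[n^{2\omega}\one\{\omega\ge1\}\bigr]\le\sum_{k\ge1}(n^3q)^k=o(n^{-3}),
\]
and with high probability
\begin{equation}\label{eq:overlap}
\sum_{\Delta\ne\Delta'}n^{2\omega(\Delta,\Delta')}\,\one\{\omega(\Delta,\Delta')\ge1\}\le|\mathcal F|^2/n^3 .
\end{equation}
Neither of these two events involves $y$. Fix revealed data for which both hold.

Now fix $y$. The events $\{v^0_{i,x}\in G_{y_i}\}$ with $|x|=T-1$ are independent. Let $I_\Delta$ indicate that the $n'$ events with $x=x^i(\Delta)$ all occur. If $I_\Delta=1$ for some $\Delta\in\mathcal F'$, then $W_\Delta$ answers all $n'$ prompts correctly. Janson's inequality \cite[Theorem~2.14]{janson} states that
\[
\P(I_\Delta=0\text{ for all }\Delta\in\mathcal F')\le e^{-\mu^2/(2\Xi)}.
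\]
Here $\mu=\sum_{\Delta\in\mathcal F'}\E I_\Delta$, and $\Xi$ is the sum of $\E I_\Delta I_{\Delta'}$ over ordered pairs that share an event, including the diagonal.

By Lemma~\ref{lem:dither}(a), $\mu\ge\frac12|\mathcal F|(c/n)^{n'}\ge n^3$. Also, $\E I_\Delta I_{\Delta'}\le n^{2\omega}(\mu/|\mathcal F'|)^2$ for $\Delta\ne\Delta'$. So \eqref{eq:overlap} gives $\Xi\le\mu+4\mu^2/n^3\le5\mu^2/n^3$. The table $y$ thus fails with probability at most $e^{-n^3/10}$, and a union bound over at most $n^n$ tables finishes the proof.
\end{proof}

\subsection{Impossibility via function counting}\label{sec:imp}

For independent standard Gaussian keys $v_1,\dots,v_N$, let $\Pi_N$ be the number of labelings $(f_W(v_1),\dots,f_W(v_N))$ produced without ties as $W$ ranges over all of $\R^{d\times d}$.

\begin{theorem}[Function counting]\label{thm:count}
Let $n^{1/4}\le d\le n^{2/3}$, and let $U$ satisfy \textup{(V1)--(V3)}. There is an absolute constant $C$ such that, for all $N\ge d^2$,
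\[
\E\,\Pi_N\le\Bigl(\frac{N(\log n)^C}{d^2}\Bigr)^{d^2}.
\]
\end{theorem}

We prove this in Section~\ref{sec:count}. It applies to \eqref{eq:chain} even though the keys met there depend on $W$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(ii)]
A small generic perturbation of $W$ removes all ties and preserves every tie-free transcript, so we may restrict attention to matrices without ties. Let $\mathcal Z\subset[n]^{nT}$ be the set of tuples $(z^1(W),\dots,z^n(W))$ that they generate.

A fixed tuple $z$ specifies $nT$ distinct contexts. It lies in $\mathcal Z$ exactly when the keys of those contexts can be labeled by $z$. These keys are i.i.d., so summing over $z$ gives $\E|\mathcal Z|=\E\,\Pi_{nT}$. Under \eqref{eq:regime} we have $nT\ge d^2$ and $n/d^2\le\log T$, and Theorem~\ref{thm:count} yields
\[
\log\E|\mathcal Z|\le d^2(\log T+\log\log T+C\log L)=(\theta+o(1))nL .
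\]
Given the embeddings, a readout assigns one answer vector to each $z\in\mathcal Z$. That vector agrees with a uniform permutation in $k$ or more places with probability at most $\binom nk(n-k)!/n!=1/k!$. Take $k=\lceil\theta'n\rceil$ with $\theta<\theta'\le1$. The probability that some $W$ gives $k$ correct answers is at most
\[
\E|\mathcal Z|/k!\le\exp\bigl((\theta-\theta'+o(1))nL\bigr)\to0.\qedhere
\]
\end{proof}

\begin{remark}[Finite context windows]
Suppose $T\le n^\tau$, and let keys be indexed only by the prompt, the position, and the last $w$ tokens, for a fixed $w>\tau+6$. The key table then has polynomial size, and Theorem~\ref{thm:main} still holds. The converse is unchanged. In Proposition~\ref{prop:ach}, let $\omega$ count the prompts on which the final keys coincide. After a disagreement, the next $w$ tokens of the two transcripts come from independent keys. Lemma~\ref{lem:dither}(a) therefore allows $q=e^{-cL^2}+T(L^3/n)^w=o(n^{-6})$, which is all that the proof uses.
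\end{remark}

\section{Function counting for top-1 decoding}\label{sec:count}

Theorem~\ref{thm:count} allows only $O(\log\log n)$ bits per weight to describe a memory. At that precision a general $W$ may leave many tokens nearly tied, because its singular values can have arbitrarily different scales. We will instead describe a short list that contains the winner. The description keeps $O(d^2/L)$ parameters at high precision and rounds the others coarsely.

\subsection{Reduction to $d^2$ keys}

\begin{lemma}[Compression, after \cite{daniely}]\label{lem:compress}
For $N\ge d^2$, we have $\E\,\Pi_N\le\binom N{d^2}\E\,\Pi_{d^2}$.
\end{lemma}

\begin{proof}
For a realizable labeling $z$, let $W_z$ minimize $\|W\|_\F$ subject to $(u_{z_t}-u_j)^\top Wv_t\ge1$ for all $t$ and all $j\ne z_t$. The optimality conditions express $W_z$ as a nonnegative combination of the normals of active constraints. By Carath\'eodory's theorem, $d^2$ of these suffice. Hence $W_z$ is also the minimizer for the constraints of some set $S$ of $d^2$ keys. Thus $z$ is determined by $S$ and the realizable labeling $z_S$.
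\end{proof}

\subsection{Short lists for arbitrary memories}

A \emph{list map} $\cL$ assigns a subset of $[n]$ to each $v\in\R^d$. Its \emph{mean size} is $\E|\cL(v)|$ for $v\sim\gamma$. The next lemma shows that a real parameter of a polyhedral list map costs $O(L)$ bits, whatever its magnitude.

\begin{lemma}[Scale-free discretization]\label{lem:net}
Let $I,I'\subset[n]$. For $(j,l)\in I\times I'$, let $\xi_{jl}(\vartheta)\in\R^{d+1}$ have entries that are polynomials of degree at most two in $\vartheta\in\R^q$. Set
\[
\cL_\vartheta(v)=\{j\in I:\ \xi_{jl}(\vartheta)^\top(v,1)\ge0\text{ for all }l\in I'\}.
\]
For any $\Lambda$, there is a family of at most $n^{Cq}$ list maps, each of mean size at most $\Lambda+1$, such that every $\cL_\vartheta$ of mean size at most $\Lambda$ is contained in one of them on $\{\|v\|\le n\}$.
\end{lemma}

\begin{proof}
Let $H=n^5$. Classify $\vartheta$ by the signs, in $\{-,0,+\}$, of the polynomials $H\xi_{jl,a}-h\xi_{jl,b}$, where $a,b\le d+1$ and $h$ is an integer with $|h|\le H$. A family of $s\ge q$ quadratics in $q$ variables has at most $(Cs/q)^q$ sign vectors \cite{pollack,warren}. So there are at most $n^{Cq}$ classes.

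Put $\bar\xi=\xi/\|\xi\|_\infty$, with $\bar0=0$. For each pair $(j,l)$, the class determines a coordinate of $\xi_{jl}$ of largest modulus and its sign. It also determines the ratio of every other coordinate to that one, up to $1/H$. Within a class, $\bar\xi_{jl}^\top(v,1)$ therefore varies by at most $\|(v,1)\|_1/H\le n^{-3}$ when $\|v\|\le n$.

From each class that contains a parameter of mean size at most $\Lambda$, choose one such parameter, and relax its inequalities to $\bar\xi_{jl}^\top(v,1)\ge-n^{-3}$. This gives the required containment. If $\bar\xi\ne0$, the Gaussian variable $\bar\xi^\top(v,1)$ has variance at least one or mean $\pm1$. In either case it lies in $[-n^{-3},0)$ with probability at most $Cn^{-3}$. Summing over pairs, the mean size increases by at most $C/n\le1$.
\end{proof}

\begin{lemma}[Short lists]\label{lem:lists}
There is a family $\mathfrak L$ of at most $L^{Cd^2}$ list maps, each of mean size at most $CL$, with the following property. For every invertible $W$, there are $\cL\in\mathfrak L$, a matrix $D$ with $\|D\|_\op\le1$, and vectors $\psi_1,\dots,\psi_m$ of norm at most one, such that $f_W(v)\in\cL(v)$ whenever $f_W(v)$ is defined, $\|v\|\le n$, and
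\begin{equation}\label{eq:typical}
\max_{j\le n}|u_j^\top Dv|\le\sqrt{2d}\,L^2,\qquad \max_{j\le m}|\psi_j^\top v|\le L^2 .
\end{equation}
\end{lemma}

\begin{proof}
We use two facts. First, for fixed $D$ and $(\psi_j)$, condition \eqref{eq:typical} fails with negligible probability. Second, for a measurable set $\mathcal D$ and $\|h\|\le25/L$,
\begin{equation}\label{eq:shift}
\gamma(\mathcal D)\le C\gamma(\mathcal D+h)+e^{-L^2/2}.
\end{equation}
To see this, write $\gamma(\mathcal D+h)=\int_{\mathcal D}e^{-h^\top v-\|h\|^2/2}\,d\gamma$ and discard the region $h^\top v>L\|h\|$.

Scale $W$ so that its $r$th largest singular value is one. Write $W=W_0+W_1$, where $W_0$ keeps the top $r$ singular components, so that $\|W_1\|_\op\le1$. Let $P$ project onto the range of $W_0$, and take $J$ from (V3). Set $\epsilon=L^{-4}$.

\emph{Step 1: Tokens outside $J$.}
Round $W_1$ to a point $\widehat W_1$ of an $\epsilon$-net of the operator-norm unit ball. Put $D=(W_1-\widehat W_1)/\epsilon$ and $g=2\epsilon\sqrt{2d}\,L^2$, and define
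\[
\cL_1(v)=\{j\notin J:\ (u_j-u_l)^\top(W_0+\widehat W_1)v+g\ge0\text{ for all }l\notin J\}.
\]
Under \eqref{eq:typical}, rounding changes each score difference by at most $g$. So $\cL_1(v)$ contains $f_W(v)$ if that token is outside $J$. For the same reason, $j\in\cL_1(v)$ implies that $v$ lies in
\[
\mathcal D_j=\{v:\ (u_j-u_l)^\top Wv\ge-2g\text{ for all }l\notin J\}.
\]
Let $h_j=(6g/r)W^{-1}Pu_j$. Since $\|W^{-1}P\|_\op=1$, we have $\|h_j\|\le6g\sqrt{2d}/r\le25/L$. By (V3), $(u_j-u_l)^\top Wh_j\ge3g$ for distinct $j,l\notin J$. On $\mathcal D_j+h_j$, token $j$ therefore strictly beats all other tokens outside $J$, so these translates are disjoint. Summing \eqref{eq:shift} over $j$ shows that $\cL_1$ has mean size at most $C$.

\emph{Step 2: Tokens in $J$.}
The vectors $w_j=W^\top u_j$, $j\in J$, are distinct, but we assume nothing else about them. For $S\subset J$, let
\[
\mathcal C_j=\{v:\ w_j^\top v\ge w_l^\top v\text{ for all }l\in S\}.
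\]
If $S$ is a uniform $r$-subset of $J$, its best element has expected rank $(m+1)/(r+1)$ under any ordering of $J$. We can thus fix $S$ with $|S|=r$ and $\sum_{j\in J}\gamma(\mathcal C_j)\le CL$. Write
\[
w_j=\sum_{l\in S}\alpha_{jl}w_l+\sigma_je_j,\qquad j\in J,
\]
where $\sigma_j\ge0$ and $e_j$ is a unit vector orthogonal to every $w_l$, $l\in S$. Round $e_j$ to a point $\hat e_j$ of an $\epsilon$-net of the sphere, and let $\hat w_j$ be the resulting approximation of $w_j$. Take the $m$ vectors $(e_j-\hat e_j)/\epsilon$ as $\psi_1,\dots,\psi_m$, and define
\[
\cL_2(v)=\{j\in J:\ (\hat w_j-w_l)^\top v+\epsilon L^2\sigma_j\ge0\text{ for all }l\in S\}.
\]
Under \eqref{eq:typical}, this list contains $f_W(v)$ if that token is in $J$. Since $(w_j-w_l)^\top e_j=\sigma_j$ for $l\in S$, membership $j\in\cL_2(v)$ also implies $v+2\epsilon L^2e_j\in\mathcal C_j$. By \eqref{eq:shift}, $\cL_2$ has mean size at most $CL$.

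\emph{Step 3: Count the descriptions.}
The discrete data $J$, $S$, $\widehat W_1$, and $(\hat e_j)$ take at most $n^{2m}(3/\epsilon)^{d^2+md}\le L^{Cd^2}$ values. Once they are fixed, both lists have the form required by Lemma~\ref{lem:net}. The parameters of $\cL_1$ are two $d\times r$ factors of $W_0$. Those of $\cL_2$ are $(w_l)_{l\in S}$, $(\alpha_{jl})$, and $(\sigma_j)$. In both cases $q\le Cd^2/L$, so $n^{Cq}\le e^{Cd^2}$. Apply the lemma to each list, and let $\mathfrak L$ consist of all unions of one map of each kind.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}

Take $d^2$ independent keys. Let $\mathcal E$ be the event that all have norm at most $n$ and that, for every $D$ and $(\psi_j)$ in the respective unit balls, at most $d^2/L$ keys violate \eqref{eq:typical}.

To bound $\P(\mathcal E^c)$, take $(1/n)$-nets for $D$ and for the $\psi_j$. Their product has at most $n^{Cd^2}$ points. A key of norm at most $n$ that violates \eqref{eq:typical} also violates it at the nearest net point, with $L^2-1$ in place of $L^2$. For a fixed net point, each key does so independently with probability at most $e^{-L^4/4}$. Hence
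\[
\P(\mathcal E^c)\le d^2e^{-n^2/4}+n^{Cd^2}2^{d^2}e^{-d^2L^3/4}\le n^{-d^2}.
\]
Since $\Pi_{d^2}\le n^{d^2}$, the event $\mathcal E^c$ contributes at most one to $\E\,\Pi_{d^2}$.

Every tie-free labeling $z$ is realized by an invertible matrix. On $\mathcal E$, Lemma~\ref{lem:lists} then gives $\cL\in\mathfrak L$ with $z_t\in\cL(v_t)$ for all but at most $d^2/L$ indices. Sum over $\cL$, over the exceptional indices, and over their labels. By independence of the keys,
\[
\E\,\Pi_{d^2}\le1+|\mathfrak L|\,2^{d^2}\,n^{d^2/L}\,(CL)^{d^2}\le L^{Cd^2}.
\]
Lemma~\ref{lem:compress} and $\binom N{d^2}\le(eN/d^2)^{d^2}$ complete the proof. \qed

\section{Online learning at the threshold}

We now assume that $T\le n^\tau$ for a fixed $\tau$, and construct a memory efficiently. On a given prompt, the matrices that generate a prescribed string form a convex set. We can therefore store facts one by one, by choosing a string for each and intersecting these sets. The difficulty is to use up only a factor $n^{1+o(1)}$ of volume per fact on average. Prescribing all $T$ tokens would constrain the weights far too much at the start. So each answer is placed at a depth adapted to the current volume, and is followed by a delimiter.

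\subsection{The readout and the algorithm}

Define \emph{checkpoints} by
\[
t_0=0,\qquad \ell_k=t_k+A^2,\qquad t_{k+1}=t_k+\lceil\ell_k/A\rceil ,
\]
up to the last index $K$ with $t_K\le T-3$. Then $K\le CAL$, $t_K\ge T/2$, and $3\le t_{k+1}-t_k\le2\ell_k/A$. Let $M=\{1,\dots,\lceil n/A^2\rceil\}$ be the set of delimiters. In a transcript $z$, a checkpoint $t$ is \emph{marked} if $z_{t+2}\in M$, and \emph{repeated} if $z_{t+1}=z_{t+2}=z_{t+3}$.

The \emph{parsing readout} returns $z_{t+1}$ for the first repeated checkpoint $t$. If there is none, it does so for the first marked checkpoint, and otherwise it returns an arbitrary fixed token. This rule is the same for all prompts and depends only on $n$ and $T$.

\begin{theorem}[Polynomial-time storage]\label{thm:alg}
Assume \eqref{eq:model} and \eqref{eq:regime}, with $\theta>1$ and $T\le n^\tau$. There is a randomized algorithm that receives $y_1,\dots,y_n$ in order, uses polynomially many real arithmetic operations and key look-ups, and outputs a matrix $W$. For each table $y\in[n]^n$, with probability $1-o(1)$ uniformly in $y$, the parsing readout of $z^i(W)$ is $y_i$ for all $i$.
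\end{theorem}

By Theorem~\ref{thm:main}(ii), this is impossible for $\theta<1$.

While treating prompt $i$, write $v_x=v_{i,x}$, and let $B[x]$ be the set of $\Delta\in B$ whose transcript begins with $x$. A \emph{short ending} is a pair $(y_i,j)$ with $j\in M$. The \emph{long ending} is $(y_i,y_i,y_i)$. A string $x$ \emph{admits} an ending $\e$ if $v^0_{x\e_{\le s-1}}\in G_{\e_s}$ for every position $s$ of $\e$.

\paragraph{One search.}
A search in a convex set $B$ draws $R$ independent uniform points $\Delta_1,\dots,\Delta_R\in B$, which we call particles, and runs them in parallel on prompt $i$. Particle $\nu$ halts at the first checkpoint where its transcript differs from those of all other particles. Its transcript at that moment is its \emph{leaf} $x^\nu$. The search returns $x^\nu\e$ for the least $\nu$ whose leaf admits an ending $\e$ of the required type. A \emph{short search} asks for a short ending and uses $R=\lceil nA^3\rceil$. A \emph{long search} asks for the long ending and uses $R=n^4$.

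\paragraph{The algorithm.}
For $i=1,\dots,n$, run a short search in $B_{i-1}$. If the leaf it selects already contains a marked checkpoint, discard the result and run a long search. Set $B_i=B_{i-1}[x\e]$ for the string $x\e$ that is kept. At the end, output $W_\Delta$ for a point $\Delta\in B_n$.

\subsection{The volume cost of one search}

\begin{proposition}[One search]\label{prop:search}
Fix $\delta\in(0,1)$. Let $B\subset B_0$ be a convex set, independent of the keys of prompt $i$, such that
\begin{equation}\label{eq:volume}
\vol B\ge T^{-(1-\delta)p}\vol B_0 .
\end{equation}
For either type of search, there is a random variable $\zeta\ge0$ with $\E\zeta\le C\log L$ such that, outside an event of negligible probability, the search returns a string $x\e$ with
\[
\log\frac{\vol B}{\vol B[x\e]}\le\log(2KR)+\zeta .
\]
The selected leaf $x$ contains a marked checkpoint with probability at most $1/L$, and a repeated checkpoint with probability at most $n^{-3/2}$.
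\end{proposition}

\begin{proof}
\emph{Step 1: The particles separate.}
Let $\mathcal A$ be the event that
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item all particles are at mutual Frobenius distance at least $T^{-(1-\delta/2)}$, and
\item for every $k\le K$, any two particles that agree up to $t_k$ are within distance $L^2/\ell_k$.
\end{enumerate}
By \eqref{eq:volume}, a given pair violates (i) with probability at most $2(A^2T^{-\delta/2})^p$, which is negligible. If $t_k\le A^2$, then (ii) holds because $B_0$ has diameter at most $2A^{-2}\le4/\ell_k$. Otherwise $t_k\ge\ell_k/2$, and \eqref{eq:split} makes a violation negligible. So $\P(\mathcal A^c)$ is negligible. On $\mathcal A$ every particle halts by $t_K$, since $L^2/\ell_K<T^{-(1-\delta/2)}$.

\emph{Step 2: A typical leaf has large volume.}
Put $\mu(x)=\vol B[x]/\vol B$. Let $\zeta_\nu=\log_+\bigl(1/(KR\mu(x^\nu))\bigr)$ on $\mathcal A$, and $\zeta_\nu=0$ elsewhere. We claim that
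\begin{equation}\label{eq:leaf}
\E\zeta_1\le2+\log(2K).
\end{equation}
The idea is to describe $x^1$ by naming a particle that accompanied it to the previous checkpoint, and then using that particle to predict the remaining tokens. Set $g_k=\sqrt A/\ell_k\le L^{-3}$. For a string $x$ of length $t_{k+1}$, where $0\le k<K$, define
\[
Q(x)=\frac1{KR}\sum_{\nu=2}^R\one\{\Delta_\nu\in B[x_{\le t_k}]\}\prod_{t=t_k}^{t_{k+1}-1}\frac{\exp\bigl(-\gap_{x_{t+1}}(\Delta_\nu,v_{x_{\le t}})/g_k\bigr)}{Z_{g_k}(\Delta_\nu,v_{x_{\le t}})}.
\]
Then $\sum_xQ(x)\le1$, and $Q$ does not depend on $\Delta_1$. Given all keys and all other particles, the event $x^1=x$ has probability at most $\mu(x)$. Therefore
\begin{equation}\label{eq:kraft}
\E\Bigl[\one_{\mathcal A}\log_+\frac{Q(x^1)}{\mu(x^1)}\Bigr]\le\E\Bigl[\one_{\mathcal A}\frac{Q(x^1)}{\mu(x^1)}\Bigr]\le1 .
\end{equation}

For $0\le k<K$, let $\nu(k)$ be the least $\nu\ge2$ such that particle $\nu$ agrees with particle $1$ up to $t_k$ and lies within $L^2/\ell_k$ of it. Let $v_t$ be the key that particle $1$ meets after $t$ tokens, and define
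\[
X_k=\frac1{g_k}\sum_{t=t_k}^{t_{k+1}-1}\gap_{f_{\Delta_1}(v_t)}(\Delta_{\nu(k)},v_t),\qquad
Y_k=\sum_{t=t_k}^{t_{k+1}-1}\log Z_{g_k}(\Delta_{\nu(k)},v_t).
\]
Set $X_k=Y_k=0$ if $\nu(k)$ does not exist. Both quantities are nonnegative. On $\mathcal A$, the index $\nu(k)$ exists for the $k$ with $|x^1|=t_{k+1}$. Keeping only its term in $Q$ gives
\begin{equation}\label{eq:code}
\log\frac1{KR\,Q(x^1)}\le\sum_kX_k+\max_kY_k .
\end{equation}
The index $\nu(k)$ is determined by the particles and the keys of strings shorter than $t_k$. Given these, the keys $v_t$ with $t\ge t_k$ are i.i.d.\ Gaussian. Since $\ell_k$ is at most polynomial in $n$, Lemma~\ref{lem:dither}(c) and (d) give
\[
\E X_k\le\frac{2\ell_k}{Ag_k}\Bigl(\frac{L^9}{\ell_k^2}+e^{-cL^2}\Bigr)\le\frac{3L^9}{A^{3/2}},\qquad
\E e^{Y_k}\le\bigl(1+L^5g_k+e^{-cL^2}\bigr)^{2\ell_k/A}\le2 .
\]
Hence $\E\sum_kX_k\le CL^{10}/\sqrt A\le1$, and Jensen's inequality gives $\E\max_kY_k\le\log(2K)$. Together with \eqref{eq:kraft} and \eqref{eq:code}, this proves \eqref{eq:leaf}.

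\emph{Step 3: Selection introduces no bias.}
Let $\mathcal G$ be generated by the particles and the keys they read before halting. It determines $\mathcal A$, the leaves, and the $\zeta_\nu$. On $\mathcal A$ no leaf is a prefix of another. The keys at the leaves and at their extensions are therefore unread, and they form disjoint collections for different leaves.

Given $\mathcal G$, the leaves thus admit an ending independently, with a common probability that does not depend on $\mathcal G$. By Lemma~\ref{lem:dither}(a), this probability is at least $c/(nA^2)$ in a short search and $c/n^3$ in a long search. So some leaf is selected, except with negligible probability. Moreover, on $\mathcal A$ the conditional law of the selected index $\nu^*$ does not depend on $\mathcal G$.

Set $\zeta=\zeta_{\nu^*}$, and $\zeta=0$ if nothing is selected. Exchangeability of the particles gives $\E\zeta\le\E\zeta_1\le C\log L$. In the same way, the last two claims reduce to particle $1$. Given $\Delta_1$, its tokens are i.i.d., and each value has probability at most $L^3/n$. Up to negligible terms, the two probabilities are at most $K|M|L^3/n=o(1/L)$ and $K(L^3/n)^2=o(n^{-3/2})$.

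\emph{Step 4: The ending costs a factor two.}
The ending is produced by at most three keys, whose blocks $v^1$ have not yet been examined. The expected fraction of $B[x]$ for which one of these keys is not quiet is negligible. Every other point of $B[x]$ generates $x\e$. By Markov's inequality, $\vol B[x\e]\ge\frac12\vol B[x]$ except with negligible probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

\paragraph{Volume.}
Choose $\delta>0$ with $(1-2\delta)\theta>1$, so that $(1-\delta)p\log T\ge(1+\delta)nL$. Stop the process if \eqref{eq:volume} fails or if an exceptional event of Proposition~\ref{prop:search} occurs. The latter has total probability $o(1)$.

For the analysis, define the long search at every step, whether or not it is run. The set $B_{i-1}$ is independent of the keys of prompt $i$, so the proposition applies to each search separately. We have $\log(2KR)=L+O(\log L)$ for the short search and $\log(2KR)\le5L$ for the long one, which is used with probability at most $1/L$. Until the process stops, therefore,
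\[
\log\frac{\vol B_{i-1}}{\vol B_i}\le L+\chi_i,\qquad \chi_i\ge0,\qquad \E\chi_i\le C\log L,
\]
where we set $\chi_i=0$ afterward. By Markov's inequality, $\sum_i\chi_i\le\delta nL$ with high probability. On this event the total loss is at most $(1+\delta)nL$, so \eqref{eq:volume} never fails.

\paragraph{Correctness.}
The output lies in every $B_i$, so on each prompt it generates the stored string $x\e$. With probability $1-O(n^{-1/2})$, no stored leaf contains a repeated checkpoint. If $\e$ is long, then $|x|$ is the first repeated checkpoint and the readout is $y_i$.

If $\e$ is short, then $|x|$ is the first marked checkpoint. The readout is again $y_i$, unless a later checkpoint is repeated. In this case the algorithm has never read the key at $x\e$ or at any extension of it, so these keys are independent of the output. A later repeated checkpoint therefore has probability at most $K(L^3/n)^2=o(1/n)$. A union bound over the prompts proves correctness.

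\paragraph{Running time.}
Each $B_i$ is the intersection of $B_0$ with at most $n^2T$ half-spaces. It is bounded, has an efficient separation oracle, and has volume at least $e^{-n^C}$. The ellipsoid method finds an inner ball and rounds such a body in polynomial time \cite{gls}. A random walk then samples it within total variation distance $n^{-10}$ in polynomial time \cite{dfk}. We draw at most $2n^5$ samples, so replacing exact samples by approximate ones changes the success probability by $o(1)$. All remaining steps are plainly polynomial. \qed

\section{Conclusion}

The logarithmic cost of exact recall belongs to a single read of the memory. With $T$ reads, the threshold moves from $d^2=2n\log n$ to $d^2\log T=n\log n$. It is the same for random and worst-case tables, and no readout can improve it. For polynomial $T$ it can be reached online in polynomial time, with a constant number of weights per fact.

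The model assumes independent context keys, noiseless greedy decoding, and enough precision to hold the stored information. It would be valuable to know how the law changes when keys are computed by a trained network, or when tokens are sampled at positive temperature. Two further questions remain within the model. We have not determined the threshold for $2\le T\le(\log n)^C$. We also do not know whether the threshold can be reached efficiently when the answer must be the last of exactly $T$ tokens.

\subsection*{Disclosure of AI Assistance}
This paper, including its proofs, was produced by an AI system.

\appendix

\section{Geometry of the vocabulary}\label{app:vocab}

This appendix proves Lemma~\ref{lem:vocab}. Property (V1) follows from the Gaussian operator-norm bound, Bernstein's inequality, and a union bound, since $\sqrt{L/d_0}=o(n^{-1/20})$.

For (V2), symmetrization and contraction give
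\[
\E\sup_{\|h\|=1}\Bigl|\frac1n\sum_j|u_j^\top h|-\sqrt{2/\pi}\Bigr|\le C\sqrt{d/n}\to0 .
\]
The mean $\bar u=n^{-1}\sum_ju_j$ satisfies $\E\|\bar u\|^2=d/n\to0$. By Jensen's inequality, the double average in (V2) is at least $n^{-1}\sum_j|u_j^\top h|-\|\bar u\|\|h\|$, which proves the claim.

For (V3), let $k=2500d$, and let $G$ be a $d\times k$ standard Gaussian matrix. The supremum and infimum of $\|PG\|_\F$ over rank-$r$ projections are $1$-Lipschitz in $G$. The standard bounds on the extreme singular values of $G$ place their means between $\sqrt r(\sqrt k-\sqrt d)$ and $\sqrt r(\sqrt k+\sqrt d)$. Gaussian concentration therefore gives, with probability at least $1-2e^{-crk}$,
\[
0.9\,rk\le\|PG\|_\F^2\le1.1\,rk\qquad\text{for all }P .
\]
Apply this to every matrix whose columns are $k$ distinct vectors $u_j$. Apply it also to every matrix whose columns are $(u_j-u_l)/\sqrt2$ for $k$ disjoint pairs. There are at most $2n^{2k}$ such matrices and $r/L\to\infty$, so all the bounds hold with high probability.

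Now fix $P$. Fewer than $k$ tokens have $\|Pu_j\|^2>1.1r$, and fewer than $k$ have $\|Pu_j\|^2<0.9r$. A maximal family of disjoint pairs with $\|P(u_j-u_l)\|^2<1.8r$ has fewer than $k$ members. Put all of these tokens in $J$, and enlarge $J$ to size $4k=m$. For distinct $j,l\notin J$,
\[
2(u_j-u_l)^\top Pu_j=\|P(u_j-u_l)\|^2+\|Pu_j\|^2-\|Pu_l\|^2\ge1.6\,r .
\]
This proves (V3). \qed

\section{Estimates for dithered decoding}\label{app:dither}

This appendix proves Lemma~\ref{lem:dither}. Put $b_j=a_j^\top v^0$ and $\eta=n^{-1/20}$. Define $\beta_\pm\sim\sqrt{2L}$ by $n\bar\Phi(\beta_+)=1/4$ and $n\bar\Phi(\beta_-)=L^2$. We use $\varphi(\beta_\pm)\asymp\sqrt L\,\bar\Phi(\beta_\pm)$ throughout.

By (V1), the covariance of $b$ is entrywise within $\eta$ of the identity. So the joint density of any one or two coordinates, at values in $[-L,L]$, is $1+o(1)$ times the standard Gaussian density. Given such values, each other coordinate has mean $O(\eta L)$ and variance $1+O(\eta)$. By a union bound,
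\begin{equation}\label{eq:others}
\text{all other coordinates are at most $\beta_+$ with conditional probability at least $1/2$.}
\end{equation}
Let $s=U^\top\Delta v^1$, $s'=U^\top\Delta'v^1$, $D=\Delta'-\Delta$, and $\phi=s'-s=U^\top Dv^1$. The vectors $s,s',\phi$ are independent of $b$. We write $\P_b$ for probability over $v^0$ at a fixed $v^1$ that is quiet for both $\Delta$ and $\Delta'$.

\subsection{Lower bounds}

The event $b_j-\beta_+-2/L\in(0,1/\beta_+]$ has probability at least $c\varphi(\beta_+)/\beta_+\ge c/n$. Together with \eqref{eq:others}, this gives $\gamma(G_j)\ge c/n$.

Next suppose that $\phi_l>\phi_j$. Consider the event that
\[
b_j-\beta_+-5/L\in[0,1/\beta_+],\qquad s_l-s_j<b_j-b_l<s'_l-s'_j,
\]
and that all other coordinates are at most $\beta_+$. On it, $b_l\ge\beta_++3/L$, so only $j$ and $l$ can win. It follows that $f_\Delta(v)=j$ and $f_{\Delta'}(v)=l$. By \eqref{eq:others}, the event has probability at least
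\[
c\,\varphi(\beta_+)^2(\phi_l-\phi_j)/\beta_+\ge c(\phi_l-\phi_j)/n^2 .
\]
These events are disjoint for different pairs. Summing and using (V2),
\[
\P_b(f_\Delta(v)\ne f_{\Delta'}(v))\ge\frac c{n^2}\sum_{j,l}|\phi_j-\phi_l|\ge c\|Dv^1\| .
\]
We have $\E\|Dv^1\|\ge\sqrt{2/\pi}\,\|D\|_\F$. By Cauchy--Schwarz, the values of $v^1$ that are not quiet contribute $o(\|D\|_\F)$ to this mean. This proves (b).

\subsection{Upper bounds}

Let $\mathcal T=\{\beta_-\le\max_jb_j\le L/2\}$. Its upper constraint fails with negligible probability by a union bound. For the lower one, the standardized coordinates of $b$ have correlations at most $2\eta$. Slepian's inequality compares them with $\sqrt{2\eta}\,N_0+\sqrt{1-2\eta}\,N_j$, where the $N_j$ are independent standard Gaussians. This gives
\[
\P(\max_jb_j<\beta_-)\le\bar\Phi(L)+\bigl(1-\bar\Phi(\beta_-+C\sqrt\eta\,L)\bigr)^n\le e^{-cL^2}.
\]
So $\P(\mathcal T^c)$ is negligible.

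On $\mathcal T$, for a quiet key, the winner $j$ satisfies $\beta_--2/L\le b_j\le L/2$. This has probability at most $CL^2/n$, which completes (a). If in addition $|b_j-b_l|\le3/L$, then $\varphi(b_l)\le CL^{5/2}/n$. Hence, for $l\ne j$ and every interval $I\subset[-3/L,3/L]$,
\begin{equation}\label{eq:density}
\P_b\bigl(\mathcal T,\ f_\Delta(v)=j,\ b_j-b_l\in I\bigr)\le CL^{9/2}|I|/n^2 .
\end{equation}

Suppose that $f_\Delta(v)=j$ and $f_{\Delta'}(v)=l\ne j$. Then $b_j-b_l\in[s_l-s_j,\,s'_l-s'_j]$ and $\gap_j(\Delta',v)\le\phi_l-\phi_j$. By \eqref{eq:density} and (V1),
\[
\E_b\bigl[\one_{\mathcal T}\gap_{f_\Delta(v)}(\Delta',v)\bigr]\le\frac{CL^{9/2}}{n^2}\sum_{j,l}(\phi_j-\phi_l)^2\le CL^{9/2}\|Dv^1\|^2 .
\]
This gap is always at most $2\|\phi\|_\infty$, whose second moment is at most polynomial in $n$. The contributions of $\mathcal T^c$ and of keys that are not quiet are therefore negligible. Averaging over $v^1$ proves (c).

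Finally, the winner contributes one to $Z_g(\Delta,v)$, and $Z_g\le n$ always. Tokens with gap above $1/L$ contribute at most $ne^{-1/(Lg)}\le ne^{-L^2}$. On $\mathcal T$ and for quiet keys, \eqref{eq:density} bounds the mean contribution of the remaining tokens by $CL^{9/2}\int_0^\infty e^{-x/g}\,dx\le L^5g$. This proves (d). \qed

\end{document}
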